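# CONSTRAINED MARKOV DECISION PROCESSES WITH TOTAL COSTS OF BOTH SIGNS: AN EXACT DUAL PROGRAM AND THE NEED FOR ORDINALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The purpose of this paper is to determine what duality theory exists for Markov decision processes (MDPs) with $K$ total cost constraints when the immediate costs may have either sign. We optimize, from a fixed initial state, over the policies whose total costs converge absolutely. For countable and for Borel state spaces, with no compactness, continuity, transience or Slater assumption, we construct a dual program that has no gap and attains its maximum whenever the problem is feasible, and that certifies infeasibility otherwise. It uses at most $K+1$ vectors of multipliers, together with systems of linear inequalities indexed by countable ordinals. We then show that the ordinals cannot be avoided. For one fixed absorbing MDP with two actions, one constraint and costs in $\{-1,0\}$, no dual program with countably many real variables and Borel dependence on the data is exact, and no iterated limit of finite truncations gives the value. Finally, for absorbing MDPs with countably many states, finite action sets and bounded costs, we identify all possible sets of achievable costs, and we show that ordinary Lagrangian duality holds for all such costs and initial states if and only if there is a uniform Lyapunov function.

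## 1 Introduction

A solution of a dual program is a proof that no policy can do better than a given bound. For a constrained MDP it consists of Lagrange multipliers and of a function $\phi$ of the state that satisfies linear inequalities. On an infinite state space the inequalities alone prove nothing, and the growth of $\phi$ has to be restricted.

Altman [1] found suitable restrictions in two cases. For transient MDPs with nonnegative costs, $\phi$ may be taken with finite support. For MDPs with a uniform Lyapunov function $\mu$, it may be taken $\mu$-bounded. Under compactness and continuity assumptions there is no duality gap in either case, even without a Slater condition. In the first case the value is also the limit of finite truncations, although the dual supremum need not be attained.

A constraint that demands a reward, such as a given probability of reaching a goal, has a negative cost. Unless a uniform Lyapunov function exists, it falls outside both cases, and a Lagrangian gap can occur. A gap does not by itself exclude a better dual: semidefinite programs have Lagrangian gaps, and yet they have an exact dual of finite size [23]. We ask whether constrained total cost problems have an exact dual in general.

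Our first result is that they do (Theorems 5.1 and 8.1). Apart from measurability, we require only that the optimization be over the policies whose costs converge absolutely. The dual makes up to $K$ preliminary Lagrangian steps. Each step removes some actions and exhibits a function whose expectation tends to zero under every feasible policy. From that function one builds the growth restriction for the next step, by solving a system of linear inequalities repeatedly, with each solution serving as the weight for the next system. This repetition is transfinite. Under a Slater condition no preliminary step is needed, and for countable state spaces we obtain a single solvable Linear Program (LP).

Our second result is that no dual of the usual kind can replace this one (Theorem 6.1). We exhibit a fixed absorbing MDP with two actions and one constraint on which no program with countably many real variables, linear or not, has the right supremum for all costs in $\{-1,0\}$, provided only that its objective and constraints are Borel in the variables and the data. Thus reversing the sign of the costs in the transient framework of [1] turns a monotone limit of finite LPs into a function of the data that is not even Borel.

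Two further results, for finite action sets and bounded costs, describe what is lost in passing from uniform Lyapunov functions to absorbing MDPs. The set of achievable costs, which is compact in the first case, can be any nonempty bounded convex analytic set in the second (Theorem 4.1). Moreover, every absorbing MDP without a uniform Lyapunov function has a Lagrangian gap for some costs and some initial state (Theorem 6.2).

Section 2 gives the model. Section 3 treats the non-constrained problem, and Section 4 the achievable costs. The exact dual is obtained in Section 5 and the impossibility results in Section 6. Section 7 gives a truncation scheme under a Slater condition. Borel state spaces are treated in the Appendix. We close this introduction with the earlier work on which we draw.

The convex analytic approach of [1, 2] was carried to Borel models with nonnegative costs in [11], and to costs of both signs, under continuity and compactness hypotheses, in [10, 12]. The geometry of uniformly absorbing models is studied in [13, 15]. Piunovskiy and Zhang [22] showed that the occupation measures of an absorbing model need not form a compact set.

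Restricting a convex program to smaller and smaller faces is the facial reduction of Borwein and Wolkowicz [6]. Lexicographic optimization is used for multi-objective MDPs in [19]. The description of optimal policies as conserving and equalizing goes back to Dubins and Savage [9] and Hordijk [16]. Singling out the value function by a bound involving a nonnegative cost problem appears in Whittle [25] and Yu [26]; see also [4]. Transfinite iteration of optimal reward operators is due to Dubins, Maitra, Purves and Sudderth [8] and to Maitra and Sudderth [20], and our towers adapt their idea. Section 6 uses the classical fact that the well-founded trees do not form an analytic set. It has relatives in Kaufman's work on norm-attaining functionals [17] and in the ordinal proof rules for probabilistic termination of [21]. We know of no earlier exact dual for constrained total cost problems in this generality, nor of an impossibility theorem for them.

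## 2 The model

The state space $\mathbf X$ is countable, except in the Appendix. The actions form a standard Borel space, and the available state-action pairs form a Borel set $\mathcal K$ with nonempty sections. The transition probabilities $\mathcal P_{xay}$ are Borel in $a$, and $\sum_y\mathcal P_{xay}\le1$. The missing probability leads to a cemetery, which is never left. All functions and costs vanish at the cemetery, and all restrictions on actions are regarded as satisfied there.

For $f:\mathbf X\to[0,\infty]$ we write $Pf(x,a)=\sum_y\mathcal P_{xay}f(y)$, with $0\cdot\infty=0$. If $f$ has values in $[-\infty,\infty]$, we set $Pf=Pf^+-Pf^-$ wherever $Pf^+<\infty$. An empty infimum is $+\infty$.

Policies may be randomized and may depend on the history $H_t=(X_1,A_1,\dots,X_t)$. A finite or countable mixture of policies induces the same law as some policy [14].

The immediate costs $c,d^1,\dots,d^K$ are arbitrary real Borel functions on $\mathcal K$. Put

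$$\nu=\max(|c|,|d^1|,\dots,|d^K|),\qquad \nu_t=\nu(X_t,A_t),\qquad N(x,u)=E_x^u\sum_{t\ge1}\nu_t .$$

A policy $u$ is *admissible at $x$* if $N(x,u)<\infty$. Its remaining absolute cost

$$R_t=E_x^u\Big[\sum_{s\ge t}\nu_s\,\Big|\,H_t\Big]$$

then satisfies $E_x^uR_t\to0$. If $j$ is Borel and $|j|\le\kappa\nu$ for a constant $\kappa>0$, we write $J_j(x,u)=E^u_x\sum_tj(X_t,A_t)$.

Fix an initial state $o$. An initial distribution is covered by adding a costless initial state. Let $C(u)=J_c(o,u)$ and $D^k(u)=J_{d^k}(o,u)$. For $V\in\mathbb R^K$, the constrained problem is

**COP**: minimize $C(u)$ over the policies admissible at $o$, subject to $D(u)\le V$.

Its value is denoted by $C^*$. The *Slater condition* holds if some admissible $u$ has $D^k(u)<V_k$ for all $k$.

If the negative parts of the costs have finite total expectation under every policy, a non-admissible policy is infeasible or has objective $+\infty$. The restriction to admissible policies then leaves the value unchanged. In particular, **COP** covers both frameworks of [1].

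An MDP is *absorbing* if the expected lifetime is finite for every initial state and every policy. For each initial state it is then bounded over the policies. Otherwise one could mix policies with lifetimes at least $2^n$, using weights $2^{-n}$.

## 3 Non-constrained control: towers and Linear Programming

The preliminary steps of the dual will confine the feasible policies to classes of the following form.

**Definition 3.1** *(Restrictions)*
A restriction is a pair $(B,w)$, where $B\subset\mathcal K$ is Borel and $w:\mathbf X\to[0,\infty]$ satisfies

$$w(x)\le\nu(x,a)+Pw(x,a),\qquad(x,a)\in B. \tag{1}$$

We denote by $U(x;B,w)$ the set of policies that are admissible at $x$, almost surely use only pairs in $B$, and satisfy $E_x^uw(X_t)\to0$. We put

$$\mu^*(x)=\inf\{N(x,u):u\in U(x;B,w)\}.$$

These classes are closed under finite mixtures. The restriction $(\mathcal K,0)$ gives all admissible policies. The function $\mu^*$ will take the place of the uniform Lyapunov function.

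**Lemma 3.1** *(Comparison with the remaining cost)*
Let $u$ be admissible at $x$, and let $f,g:\mathbf X\to[0,\infty]$ with $E_x^ug(X_t)\to0$. Suppose that almost surely, for all $t$,

$$f(X_t)\le\nu_t+P\min(f,g)(X_t,A_t).$$

Then $f(X_t)\le R_t$ almost surely, for all $t$.

**Proof:** Condition on $H_t$ and iterate, bounding the minimum by $f$ at the intermediate steps and by $g$ at the last one. This gives $f(X_t)\le R_t+E_x^u[g(X_n)\mid H_t]$ for $n>t$. The last term tends to zero in $L^1$. ■

Taking $f=g=w$, we see that every $u\in U(x;B,w)$ satisfies

$$w(X_t)\le R_t\quad\text{a.s.} \tag{2}$$

We next describe $\mu^*$ without reference to policies.

**Definition 3.2** *(Towers)*
Let $\gamma$ be a countable ordinal. A tower of height $\gamma$ over $(B,w)$ is a family of functions $\mu_\alpha:\mathbf X\to[0,\infty]$, $\alpha\le\gamma$, with the following property. If $g_0=w$ and $g_\alpha=\max(w,\sup_{\eta<\alpha}\mu_\eta)$, then

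$$\mu_\alpha(x)\le\nu(x,a)+P\min(\mu_\alpha,2g_\alpha)(x,a) \tag{3}$$

for all $(x,a)\in B$ with $Pg_\alpha(x,a)<\infty$. The function $\mu_\gamma$ is the *top* of the tower.

Once the lower levels are given, (3) is a linear system: replace the minimum by a new variable that is bounded by both of its arguments.

A *block* is a stretch of play that uses only pairs in $B$, makes at least one step, and ends at a possibly randomized stopping time. Its length must be bounded by an integer chosen when it starts.

**Lemma 3.2** *(Concatenation of blocks)*
Suppose that $u$ is admissible at $x$ and consists of successive blocks ending at times $\tau_1<\tau_2<\cdots$. If $E_x^uw(X_{\tau_i})\to0$, then $u\in U(x;B,w)$.

**Proof:** By (1), $W_t=\sum_{s<t}\nu_s+w(X_t)$ is a nonnegative submartingale, with possibly infinite expectations. Put $\tau_0=1$. Optional sampling applies between $\max(\tau_{l-1},t)$ and $\max(\tau_l,t)$, because the difference has a bound known at the earlier time. Since $\tau_i>t$ for $i\ge t$, we get $E_x^uW_t\le E_x^uW_{\tau_i}$ for such $i$. Hence

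$$E_x^uw(X_t)\le E_x^uR_t+E_x^uw(X_{\tau_i}).$$

Let $i\to\infty$ and then $t\to\infty$. ■

**Theorem 3.1** *(Towers determine the least absolute cost)*
Let $(B,w)$ be a restriction.
(i) If $\mu$ is the top of a tower and $u\in U(x;B,w)$, then $\mu(X_t)\le R_t$ a.s. for all $t$. In particular $\mu\le\mu^*$.
(ii) The function $\mu^*$ is the top of a tower.

**Proof:** (i) We use induction on $\alpha$. By (2) and the induction hypothesis, $g_\alpha(X_t)\le R_t$ a.s., since there are only countably many lower levels. Thus $E_x^ug_\alpha(X_t)$ is finite and tends to zero. In particular $Pg_\alpha(X_t,A_t)<\infty$ a.s. Lemma 3.1 now applies with $f=\mu_\alpha$ and $g=2g_\alpha$.

(ii) For $g:\mathbf X\to[0,\infty]$ put $s_0\equiv\infty$ on $\mathbf X$, and

$$s_{k+1}(x)=\inf\big\{\nu(x,a)+P\min(s_k,2g)(x,a):\ (x,a)\in B,\ Pg(x,a)<\infty\big\}. \tag{4}$$

The functions $s_k$ decrease to a limit $S(g)$. Define recursively $\mu_\alpha=S(g_\alpha)$ for all countable $\alpha$. By dominated convergence, (3) holds.

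For each $x$, the nondecreasing map $\alpha\mapsto g_\alpha(x)$ on the countable ordinals is eventually constant. As $\mathbf X$ is countable, $g_{\gamma+1}=g_\gamma$ for some countable $\gamma$. Write $g=g_\gamma$ and $\mu=\mu_\gamma$. Then $\mu=S(g)\le g$ and $w\le g$. By (i), it remains to prove $\mu^*\le\mu$.

If $s_k(y)<\infty$ and $\epsilon>0$, there is a block from $y$ with at most $k$ steps such that

$$E\Big[\sum_{t<\tau}\nu_t+2g(X_\tau)\Big]\le s_k(y)+\epsilon. \tag{5}$$

This follows by induction on $k$. Choose an $\epsilon/2$-minimizing action in (4), and stop at the next state $z$ if $2g(z)\le s_{k-1}(z)$. Otherwise continue with a block for $s_{k-1}(z)$ and $\epsilon/2$. Taking $k$ large, we obtain (5) with $\mu(y)$ in place of $s_k(y)$, whenever $\mu(y)<\infty$.

Let $\mu(x)<\infty$. Starting at $x$, play such blocks in succession, the $i$th with error $\epsilon2^{-i}$. This is possible because $\mu\le g<\infty$ a.s. at the end of each block. Put $a_i=E\sum_{t<\tau_i}\nu_t$ and $b_i=Eg(X_{\tau_i})$. Then

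$$a_1+2b_1\le\mu(x)+\epsilon/2,\qquad a_{i+1}-a_i+2b_{i+1}\le b_i+\epsilon2^{-i-1}.$$

Summing gives $a_i+b_1+\dots+b_i\le\mu(x)+\epsilon$. The resulting policy therefore has $N(x,u)\le\mu(x)+\epsilon$, and $Ew(X_{\tau_i})\le b_i\to0$. By Lemma 3.2 it belongs to $U(x;B,w)$. ■

**Definition 3.3** *(Certified functions)*
A function $\phi:\mathbf X\to[-\infty,\infty]$ is certified for the cost $j$ over $(B,w)$ if there is a tower with top $\mu$ such that $\phi$ is bounded above by a positive multiple of $\mu$, and

$$\phi(x)\le j(x,a)+P\phi(x,a)\quad\text{for all }(x,a)\in B\text{ with }P\mu(x,a)<\infty. \tag{6}$$

A pair $(x,a)\in B$ is *tight* if $\phi(x)$ and $P|\phi|(x,a)$ are finite and $\phi(x)=j(x,a)+P\phi(x,a)$.

**Theorem 3.2** *(The non-constrained dual)*
Let $(B,w)$ be a restriction, let $|j|\le\kappa\nu$, and put $v(x)=\inf\{J_j(x,u):u\in U(x;B,w)\}$.
(i) If $\phi$ is certified and $u\in U(x;B,w)$, then $\phi(x)\le J_j(x,u)$. Equality holds if and only if $u$ a.s. uses only tight pairs and $E_x^u\phi^-(X_t)\to0$.
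(ii) The function $v$ is certified, with $\mu=\mu^*$ and $v\le\kappa\mu^*$.
(iii) Suppose that $|j|\le\nu$ and that $\phi$ is certified. Let $B'$ be the set of tight pairs and $w'=\max(w,\phi^-)$. Then $(B',w')$ is a restriction, and

$$U(x;B',w')=\{u\in U(x;B,w):J_j(x,u)=\phi(x)\}.$$

**Proof:** (i) By Theorem 3.1(i), $E_x^u\phi^+(X_t)$ is finite and tends to zero, and $P\mu(X_t,A_t)<\infty$ a.s. If $\phi(x)=-\infty$, the inequality is strict and no pair at $x$ is tight. So assume that $\phi(x)$ is finite. By (6) and induction, every $\phi(X_t)$ is integrable. The slacks

$$\delta_t=j(X_t,A_t)+P\phi(X_t,A_t)-\phi(X_t)$$

are nonnegative, and

$$\sum_{t<n}E_x^uj(X_t,A_t)+E_x^u\phi^+(X_n)-\phi(x)=\sum_{t<n}E_x^u\delta_t+E_x^u\phi^-(X_n).$$

Letting $n\to\infty$ gives

$$J_j(x,u)-\phi(x)=\sum_{t\ge1}E_x^u\delta_t+\lim_nE_x^u\phi^-(X_n),$$

which proves both assertions.

(ii) Clearly $v\le\kappa\mu^*$. Let $(x,a)\in B$ with $P\mu^*(x,a)<\infty$, and let $Y$ be a finite set of possible next states. Play $a$ and then, from the next state $y$, a policy $u_y\in U(y;B,w)$. For $y\in Y$ let $u_y$ be arbitrary, and for $y\notin Y$ choose it with $N(y,u_y)\le\mu^*(y)+1$. The combined policy is admissible. By (2), applied to each $u_y$, it belongs to $U(x;B,w)$. Optimizing over $u_y$ for $y\in Y$, we get

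$$v(x)\le j(x,a)+\sum_{y\in Y}\mathcal P_{xay}v(y)+\kappa\sum_{y\notin Y}\mathcal P_{xay}(\mu^*(y)+1).$$

As $Y$ increases, this yields (6). Theorem 3.1(ii) supplies the tower.

(iii) At a tight pair, $\phi^-(x)\le\nu(x,a)+P\phi^-(x,a)$. Hence $w'$ satisfies (1) on $B'$. The description of $U(x;B',w')$ is the equality case of (i). ■

## 4 Sets of achievable costs

Let $\mathbf M\subset\mathbb R^{K+1}$ be the set of vectors $(C(u),D(u))$ of admissible policies. With a uniform Lyapunov function it is convex and compact [1, Theorem 4.1]. The next example shows how much freedom there is for absorbing MDPs. It nests infinitely many copies of a familiar device for violating uniform absorption; compare [15, 22].

**Example 4.1** *(A universal absorbing MDP)*
Let $\mathbb N=\{0,1,\dots\}$. The decision states are the pairs $(s,i)$, where $s$ is a finite sequence in $\mathbb N$ and $i\in\mathbb N$. The initial state is $o=(\emptyset,0)$. Each nonempty sequence $s=(s_1,\dots,s_k)$ has a *corridor* of $2^{s_1+\dots+s_k}$ further states, which is traversed deterministically and leads to $(s,0)$.

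At $(s,i)$ there are two actions. Under either one, the process is killed with probability $1/2$. If it survives, *wait* leads to $(s,i+1)$, and *select* leads to the corridor of the sequence $si$ obtained by appending $i$ to $s$.

A *plan* is a finite or infinite sequence $\sigma$ of selected integers. A finite plan ends by waiting forever. Every plan is realized by a stationary-deterministic policy. Write $\sigma|k$ for its first $k$ terms. The corridor of $\sigma|k$ is reached with probability $2^{-(\sigma_1+\dots+\sigma_k+k)}$, so the expected time spent there is $2^{-k}$.

Any policy induces a distribution on plans, namely that of its decisions when no killing occurs. The killing is independent of the plan so obtained. The expected number of decisions is 2, so the expected lifetime from $o$ is at most 3. Every state can be reached from $o$ with positive probability, and therefore the MDP is absorbing.

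Suppose that the cost vector equals $e_s$ throughout the corridor of $s$ and vanishes at the decision states, with $\sup_s|e_s|<\infty$. The plan $\sigma$ then achieves

$$z(\sigma)=\sum_{1\le k\le|\sigma|}2^{-k}e_{\sigma|k}, \tag{7}$$

and a policy achieves the mean of $z(\sigma)$. The mean of a bounded random vector lies in the convex hull of its range. Hence $\mathbf M$ is the convex hull of the vectors (7). ■

Recall that a nonempty set is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$, or equivalently a Borel image of a standard Borel space [18, §14].

**Theorem 4.1** *(Characterization of the achievable sets)*
A set $G\subset\mathbb R^{K+1}$ equals $\mathbf M$ for some absorbing MDP with countably many states, finite action sets and bounded costs if and only if it is nonempty, bounded, convex and analytic. Every such set is obtained on the MDP of Example 4.1.

**Proof:** The set $\mathbf M$ is bounded because the expected lifetime is bounded, and it is convex by mixing. The policies form a countable product of simplices, on which the total costs are Borel. So $\mathbf M$ is analytic.

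Conversely, let $G=F(\mathbb N^{\mathbb N})$ with $F$ continuous, and let $L>\operatorname{diam}G$. By continuity we can choose, recursively, nonempty cylinders $O_s$ with $O_\emptyset=\mathbb N^{\mathbb N}$ and $O_s=\bigcup_iO_{si}$, such that $O_s$ fixes at least the first $|s|$ coordinates and $\operatorname{diam}F(O_s)\le L2^{-|s|}$. Pick $p_s\in F(O_s)$. Charge $p_\emptyset$ at $o$, which is visited only once, and put

$$e_{si}=2^{|s|+1}(p_{si}-p_s).$$

Then $|e_{si}|\le2L$. By (7), a finite plan $s$ achieves $p_s\in G$. An infinite plan $\sigma$ achieves the value of $F$ at the unique point of $\bigcap_kO_{\sigma|k}$, and every point of $\mathbb N^{\mathbb N}$ arises in this way. The plans therefore achieve exactly $G$. Since $G$ is convex, $\mathbf M=G$. ■

## 5 Constrained control: the exact dual program

**Definition 5.1** *(Reduction steps)*
A reduction step from $(B,w)$ consists of a vector $\lambda\in\mathbb R_+^K$ with $\sum_k\lambda_k\le1$, and of a function $\phi$, certified for $\langle\lambda,d\rangle$ over $(B,w)$, such that

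$$\phi(o)\ge\langle\lambda,V\rangle .$$

Its result is the restriction $(B',w')$ of Theorem 3.2(iii).

The dual program is the following.

**DP**: Starting from $(\mathcal K,0)$, make at most $K$ reduction steps. Then choose $\lambda\in\mathbb R^K_+$ and a function $\phi$ certified for $c+\langle\lambda,d\rangle$ over the resulting restriction. Maximize $\phi(o)-\langle\lambda,V\rangle$ over all these choices.

No policy appears in **DP**. Its conditions involve only pointwise comparisons and one-step expectations.

**Theorem 5.1** *(Exact duality)*
Consider any model as in Section 2.
(i) If **COP** is feasible, then **DP** attains its maximum, and the maximum equals $C^*\in[-\infty,\infty)$.
(ii) **COP** is infeasible if and only if, after some sequence of at most $K$ reduction steps, there are $\lambda\in\mathbb R_+^K$ and $\phi$ certified for $\langle\lambda,d\rangle$ with $\phi(o)>\langle\lambda,V\rangle$.
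(iii) Under the Slater condition, the maximum in (i) is attained without reduction steps.

We use two facts from convex analysis [24, Theorems 20.2 and 28.2, together with Theorem 6.6]. Here ri denotes the relative interior.

**Lemma 5.1** *(Separation and multipliers)*
Let $M\subset\mathbb R\times\mathbb R^K$ be nonempty and convex, and let $Z$ be its projection on $\mathbb R^K$.
(a) If $\operatorname{ri}Z$ does not meet $-\mathbb R^K_+$, there is $\lambda\ge0$ such that $\langle\lambda,\cdot\rangle$ is nonnegative on $Z$ and does not vanish identically there.
(b) If $\operatorname{ri}Z$ meets $-\mathbb R^K_+$ and $m=\inf\{z_0:(z_0,z)\in M,\ z\le0\}$ is finite, there is $\lambda\ge0$ such that $z_0+\langle\lambda,z\rangle\ge m$ on $M$.

**Proof of Theorem 5.1:** Suppose that a feasible policy $u$ belongs to $U(o;B,w)$, and make a reduction step. By Theorem 3.2(i),

$$\phi(o)\le\langle\lambda,D(u)\rangle\le\langle\lambda,V\rangle\le\phi(o). \tag{8}$$

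So $u\in U(o;B',w')$, by Theorem 3.2(iii). Thus every feasible policy survives every sequence of reduction steps. For the final pair $(\lambda,\phi)$ of a solution of **DP** it follows that

$$\phi(o)-\langle\lambda,V\rangle\le C(u)+\langle\lambda,D(u)-V\rangle\le C(u). \tag{9}$$

This is weak duality. The first two inequalities in (8) also prove the "if" part of (ii).

For the converse statements we need only the following consequence of Theorem 3.2(ii).

**(E)** For every restriction and every cost $j$ with $|j|\le\kappa\nu$, there is a certified $\phi$ with $\phi(o)=v(o)$.

Given the current restriction $(B,w)$, let

$$M=\{(C(u),D(u)-V):u\in U(o;B,w)\},$$

and let $Z$ be its projection on $\mathbb R^K$. Both sets are convex. We distinguish three cases.

*Case 1: $Z$ is empty.* Then (E), with $\lambda=0$ and $j=0$, gives $\phi(o)=+\infty$. We stop with a certificate as in (ii).

*Case 2: $Z$ is nonempty and $\operatorname{ri}Z$ does not meet $-\mathbb R_+^K$.* Take $\lambda$ from Lemma 5.1(a), normalized to have sum 1, and take $\phi$ from (E) for $\langle\lambda,d\rangle$. Then

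$$\phi(o)-\langle\lambda,V\rangle=\inf_{z\in Z}\langle\lambda,z\rangle\ge0.$$

If the inequality is strict, we stop with a certificate as in (ii). This always happens when $Z$ is a single point. Otherwise we make the reduction step $(\lambda,\phi)$. By Theorem 3.2(iii), it replaces $Z$ by $\{z\in Z:\langle\lambda,z\rangle=0\}$, which is empty or has smaller dimension.

*Case 3: $\operatorname{ri}Z$ meets $-\mathbb R^K_+$.* Then **COP** is feasible. All feasible policies have survived, so the infimum $m$ in Lemma 5.1(b) equals $C^*$. Take $\lambda$ from that lemma, or $\lambda=0$ if $C^*=-\infty$. Take $\phi$ from (E) for $c+\langle\lambda,d\rangle$. Then $\phi(o)-\langle\lambda,V\rangle\ge C^*$, and equality holds by (9). We stop.

A reduction step is made only when $\dim Z\ge1$, and it lowers the dimension. So the procedure stops after at most $K$ steps. It stops in Case 3 exactly when **COP** is feasible, which proves (i) and (ii). Under the Slater condition the initial $Z$ meets the open negative orthant, and hence so does $\operatorname{ri}Z$. This proves (iii). ■

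**Corollary 5.1** *(Optimality conditions without a constraint qualification)*
A feasible policy $u$ is optimal if and only if **DP** has a solution whose final pair $(\lambda,\phi)$ satisfies the following three conditions: $\langle\lambda,D(u)-V\rangle=0$; the policy $u$ a.s. uses only tight pairs; and $E^u_o\phi^-(X_t)\to0$.

**Proof:** By Theorem 3.2(i), these conditions say that equality holds throughout (9). Now apply Theorem 5.1(i). ■

**Corollary 5.2** *(A solvable dual LP under the Slater condition)*
Let $\mathbf X$ be countable, assume the Slater condition, and let $\mu^*(x)=\inf_uN(x,u)$. Then $C^*$ is the maximum of $\phi(o)-\langle\lambda,V\rangle$ over $\lambda\ge0$ and $\phi:\mathbf X\to[-\infty,\infty]$, subject to

$$\phi\le\Big(1+\sum_k\lambda_k\Big)\mu^*,\qquad \phi\le c+\langle\lambda,d\rangle+P\phi\ \text{ at all pairs with }P\mu^*<\infty .$$

**Proof:** Every such $\phi$ is certified over $(\mathcal K,0)$, by Theorem 3.1(ii). In Case 3 above we may take $\phi=v$, which satisfies the constraints by Theorem 3.2(ii). ■

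**Example 5.1** *(Closing a gap)*
The states are $o,1,2,\dots$, and $K=1$, $V=-1$. At $o$ one may *quit*, with $(c,d)=(0,-1)$, or *enter* state 1, with $(c,d)=(-1,0)$. At $x\ge1$ one may *move* to $x+1$ at no cost, or *stop*, with $(c,d)=(0,-1+2^{-x})$. Quitting and stopping end the process.

Only quitting is feasible, so $C^*=0$. Entering and stopping late shows that the ordinary Lagrangian dual has value $-1$.

The pair $\lambda=1$, $\phi\equiv-1$ is a reduction step, with the tower $\mu_0\equiv0$. It removes the action *stop* and gives $w\equiv1$. Over the new restriction, put $\mu_\alpha(o)=0$ for all $\alpha\le\omega$. On the states $x\ge1$ put $\mu_k=2^{k+1}$ for finite $k$, and $\mu_\omega=\infty$. This is a tower of height $\omega$. Since $P\mu_\omega=\infty$ for *enter* and *move*, the function $\phi\equiv0$ is certified for $c$. With $\lambda=0$, the dual objective is 0. ■

**Remark 5.1** *(All $K$ steps may be needed)*
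By Theorem 4.1 we can arrange that $\mathbf M$ is the set of $z\in[-1,1]^{K+1}$ for which $(z_1,\dots,z_K,z_0)$ is lexicographically nonnegative. Here $z_0$ is the objective. With $V=0$ we have $C^*=0$.

Put $G_i=\mathbf M\cap\{z_1=\dots=z_i=0\}$. A vector $\lambda\ge0$ with $\sum_{k\ge1}\lambda_kz_k\ge0$ on $G_i$ has $\lambda_k=0$ for $k>i+1$. By induction, all of $G_i$ survives $i$ reduction steps. For $i<K$, the set $G_i$ contains points with $z_0=-1$ whose other coordinates are arbitrarily small. So with fewer than $K$ steps the dual objective is at most $-1$.

**Remark 5.2** *(Nonnegative constraint costs)*
If $d\ge0$, the functions $v$ used in the reduction steps are nonnegative, so $w$ remains zero. If the action sets are also finite, value iteration from zero for the cost $\nu$ increases to $\mu^*$. The iterates and their limit form a tower of height $\omega$. In this case no larger ordinal is needed, whatever the sign of $c$.

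## 6 The limits of ordinary dual programs

We return to the MDP of Example 4.1, with $K=1$ and $V=-1$. Let $\mathcal D$ be the set of all pairs $(c,d)$ of costs with values in $\{-1,0\}$, with the product topology.

Call a *Borel dual* any Borel function $\Theta:\mathcal D\times\mathbf Y\to[-\infty,\infty]$, where $\mathbf Y$ is a standard Borel space. Its value at $(c,d)$ is $\sup_y\Theta(c,d,y)$. This covers every maximization problem with countably many real variables and countably many constraints, if the objective and the constraints are Borel in the variables and the data: put $\Theta=-\infty$ where a constraint fails.

**Theorem 6.1** *(Ordinals cannot be avoided)*
There is a compact set $\mathcal D_0\subset\mathcal D$ on which **COP** is feasible, has an optimal stationary-deterministic policy and has value $-1$ or $0$, and for which the following hold.
(i) No Borel dual has a value that differs from $C^*$ by less than $1/2$ throughout $\mathcal D_0$.
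(ii) $C^*$ is not a Borel function on $\mathcal D_0$. In particular, it cannot be obtained by iterating sequential limits of functions that each depend on finitely many of the immediate costs.
(iii) For every countable ordinal $\gamma$ there is an instance in $\mathcal D_0$ for which **DP**, confined to towers of height at most $\gamma$, has a gap of at least $1/2$.

**Proof:** A *tree* is a nonempty set of finite sequences in $\mathbb N$ that is closed under taking initial segments. It is *well-founded* if it has no infinite branch. The trees form a compact metrizable space, in which the set of well-founded trees is not analytic [18, §27.A].

Given a tree $T$, define costs on the corridor of $s=(s_1,\dots,s_k)$ as follows.

- Put $c=-1$ if $s_1=1$.
- Put $d=-1$ if $s_1=0$, or if $s_1=1$ and $(s_2,\dots,s_k)\in T$.

All other costs are zero. The map $T\mapsto(c,d)$ is continuous, and we let $\mathcal D_0$ be its image.

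By (7), every plan has $D\ge-1$. Equality holds exactly for the infinite plans that start with 0, and for those that consist of 1 followed by an infinite branch of $T$. A policy is therefore feasible if and only if its plan is a.s. of one of these two kinds. The first kind has $C=0$ and the second has $C=-1$. So an optimal plan exists, and

$$C^*=\begin{cases}0&\text{if }T\text{ is well-founded},\\-1&\text{otherwise.}\end{cases}$$

If $\Theta$ were a Borel dual as in (i), then $T$ would be well-founded if and only if $\Theta(c,d,y)>-1/2$ for some $y$. The well-founded trees would then be the projection of a Borel set, and hence analytic. This proves (i).

Taking $\mathbf Y$ to be a single point shows that $C^*$ is not Borel. A function of finitely many costs is continuous on $\mathcal D$, and sequential limits of Borel functions are Borel. This proves (ii).

For (iii), a solution of **DP** with towers of height at most $\gamma$ is described by finitely many ordinals not exceeding $\gamma$ and by countably many extended real numbers. It must satisfy countably many Borel conditions. The confined program is thus a Borel dual, and (iii) follows from (i) and (9). ■

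**Remark 6.1** *(Finitely described models)*
The difficulty does not come from allowing infinitely many data. Let the controller run a nondeterministic counter machine that has some marked instructions, and kill the process with probability $1/2$ after each instruction. An extra counter stores the number $m$ of unmarked instructions executed so far. After each marked instruction, run a subroutine, without killing, that has $O(2^m)$ steps, exactly $2^m$ of which have $d=-1$. Repeated doubling in auxiliary counters provides such a subroutine.

As in Example 4.1, the $k$th call contributes $-2^{-k}$, and the expected lifetime from the initial configuration is bounded. The constraint $D\le-1$ is feasible if and only if some run executes marked instructions infinitely often. That problem is $\Sigma^1_1$-hard [3].

We now determine when the ordinary Lagrangian suffices. For finite action sets and costs bounded by 1, a *uniform Lyapunov function* [1, Definition 2.3] is a function $\mu:\mathbf X\to[1,\infty)$ such that $2+P\mu\le\mu$ on $\mathcal K$, and $E_x^f\mu(X_t)\to0$ for every $x$ and every stationary-deterministic policy $f$.

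**Theorem 6.2** *(Necessity of a uniform Lyapunov function)*
Consider an absorbing MDP with countably many states and finite action sets. The equality

$$C^*=\sup_{\lambda\ge0}\inf_u\big[C(u)+\langle\lambda,D(u)-V\rangle\big] \tag{10}$$

holds for all initial states and all feasible problems with bounded costs if and only if the MDP has a uniform Lyapunov function. If it has none, then (10) fails for a problem with one constraint.

**Proof:** Sufficiency is [1, Theorem 5.1], after scaling the costs.

For necessity, let $\ell(x)<\infty$ be the supremum of the expected lifetime from $x$. Then $1+P\ell\le\ell$. If $2\ell$ is not a uniform Lyapunov function, there are a state $o$ and a stationary-deterministic policy $f$ with

$$\delta:=\limsup_tE^f_o\ell(X_t)>0.$$

Choose $\epsilon_x>0$ with $\sum_x\epsilon_x\ell(x)\le1$. Put $c\equiv-1$, $d(x,a)=\epsilon_x1\{a\ne f(x)\}$ and $V=0$. Every feasible policy agrees with $f$ a.s., so $C^*=C(f)$.

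Let $u_t$ follow $f$ before time $t$, and from then on maximize the expected lifetime to within $1/t$. Then $\liminf_tC(u_t)\le C^*-\delta$. The expected number of visits to $x$ is at most $\ell(x)$, from any state and under any policy. Hence $D(u_t)$ is at most the probability that $f$ survives until time $t$, which tends to zero. So for every $\lambda$ the infimum in (10) is at most $C^*-\delta$. ■

## 7 State truncation

By Theorem 6.1(ii), the Slater-free truncation result of [1, Section 7] has no general analogue for costs of both signs. Under the Slater condition, two limits of finite LPs suffice.

Assume that the action sets are finite and that each pair has finitely many possible next states. For $n\le m\le\infty$, with $n$ finite, let $C_{n,m}$ be the value of the following constrained problem. Each of the $K+1$ immediate costs is kept at times $t<n$, replaced by $\nu$ at times $n\le t<m$, and replaced by 0 afterwards. For finite $m$ this is a finite LP, involving only the states reachable within $m$ steps.

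**Theorem 7.1** *(Truncation under the Slater condition)*
Under these assumptions and the Slater condition,

$$C^*=\lim_{n\to\infty}\lim_{m\to\infty}C_{n,m}.$$

The inner limit is nondecreasing and the outer one is nonincreasing.

**Proof:** The modified total costs increase with $m$, so $L=\lim_mC_{n,m}$ exists and is at most $C_{n,\infty}$. If $L<\infty$, consider the sets of policies that are feasible for the $m$th problem and have objective at most $L$. They are nested, nonempty and compact in the product topology. A common point shows that $C_{n,\infty}\le L$.

Since $\nu$ dominates all the costs, $C_{n,\infty}$ is nonincreasing in $n$. For the same reason, a policy that is feasible for this problem with a finite objective is admissible and feasible for **COP**, with no larger objective. Hence $C_{n,\infty}\ge C^*$.

For an admissible policy $u$, the modified costs converge to the true ones as $n\to\infty$. So $\lim_nC_{n,\infty}\le C(u)$ whenever $u$ satisfies all the constraints strictly. Mixing with a Slater policy shows that the infimum of $C(u)$ over such policies is $C^*$. ■

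## 8 Appendix: Borel state spaces

Now let $\mathbf X$ be a standard Borel space. Let $\mathcal K$ be Borel with nonempty sections, let the transition kernel and the costs be Borel, and let policies be universally measurable.

A function $f$ is *lower semianalytic* (l.s.a.) if all the sets $\{f<r\}$ are analytic. We require restrictions and certified functions to be Borel, and the members of towers to be l.s.a.

**Theorem 8.1** *(Exact duality in Borel models)*
With these conventions, Theorem 5.1 and Corollary 5.1 hold for Borel state spaces.

Lemmas 3.1 and 3.2, Theorem 3.1(i) and Theorem 3.2(i), (iii) do not use the countability of $\mathbf X$. It therefore suffices to prove (E). Two difficulties arise: the iteration of $S$ need not stabilize at a countable ordinal, and $v$ need not be Borel. We overcome them by boundedness and reflection arguments, in the tradition of measurable gambling theory [7, 8]. We use the following results.

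**(F1)** L.s.a. functions are universally measurable. They are preserved by countable suprema and infima, by integration against Borel kernels, and by minimization over the sections of an analytic set. In the last case there are universally measurable $\epsilon$-minimizers, which achieve at most $-1/\epsilon$ where the infimum is $-\infty$ [5, Lemma 7.30 and Propositions 7.47, 7.48, 7.50].

**(F2)** An analytic well-founded relation on a standard Borel space has countable rank [18, Theorem 31.1].

**(F3)** Let $\Phi$ be a property of subsets of a Polish space such that, for every coanalytic set $W$ in a product with a Polish parameter space, $\{p:\Phi(W_p)\}$ is coanalytic. Then every coanalytic set with property $\Phi$ has a Borel subset with property $\Phi$ [18, Theorem 35.10].

Fix a restriction $(B,w)$ and a cost $j$ with $|j|\le\kappa\nu$.

**Lemma 8.1** *(The value functions)*
The functions $\mu^*$ and $v$ are l.s.a., $v\le\kappa\mu^*$, and $v\le j+Pv$ at all pairs of $B$ with $P\mu^*<\infty$.

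**Proof:** A law $Q$ on trajectories is induced by a policy if and only if it is concentrated on available pairs and has the prescribed transition law. The latter amounts to countably many integral identities; see [14]. So the pairs $(x,Q)$ arising from $U(x;B,w)$ form a Borel set, on which $N$ and $J_j$ are Borel. By (F1), $\mu^*$ and $v$ are l.s.a. Clearly $v\le\kappa\mu^*$.

On $\{\mu^*<\infty\}$, (F1) provides universally measurable selections $Q_y$ and $Q'_y$ with

$$N(Q_y)\le\mu^*(y)+1,\qquad J_j(Q'_y)\le\max(v(y),-1/\epsilon)+\epsilon .$$

Repeat the proof of Theorem 3.2(ii), using $Q'_y$ on $Y=\{y:N(Q_y')\le L\}$ and $Q_y$ elsewhere. Let $L\to\infty$ by dominated convergence, and then $\epsilon\to0$ by monotone convergence. ■

**Lemma 8.2** *(Countable towers dominate Borel minorants)*
Every Borel function $h\le\mu^*$ is bounded above by the top of a tower.

**Proof:** Define $\mu_\alpha=S(g_\alpha)$ through (4). By (F1), these functions are l.s.a. for countable $\alpha$, and they form towers as before. By (1) and (3), $g_\alpha\le\nu+Pg_\alpha$ at the pairs of $B$ with $Pg_\alpha<\infty$. Induction in (4) then gives $S(g_\alpha)\ge g_\alpha$. Thus $g_{\alpha+1}=\mu_\alpha$.

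Replacing $h$ by $\min(h,k)-1/k$, and afterwards taking the supremum of countably many ordinals, we may assume that $h<\infty$ and $h<\mu^*$ everywhere.

A *node* is a pair $(\beta,b)$, where $\beta$ is a distribution on the states and the cemetery, and $b\in[0,\infty)$. Write $(\beta',b')\prec(\beta,b)$ if some block with initial distribution $\beta$ has final distribution $\beta'$ and satisfies

$$E\sum_{t<\tau}\nu_t+\int w\,d\beta'\le b-b'. \tag{11}$$

Here a block is identified with the joint law of its length bound and its finite trajectory. These laws form a Borel set, as in Lemma 8.1. Retain only the nodes that can be reached by a finite descending chain from a root $(\delta_x,h(x))$ with $h(x)\ge0$. On these nodes, $\prec$ is an analytic relation.

This relation is well-founded. Otherwise there would be an infinite chain from some root $(\delta_x,h(x))$. Disintegrate its blocks with respect to their initial states and concatenate them. Summing (11), we obtain a policy with $N(x,u)\le h(x)$ and $\sum_iEw(X_{\tau_i})<\infty$. By Lemma 3.2 it belongs to $U(x;B,w)$, which contradicts $h(x)<\mu^*(x)$. By (F2), all the ranks are smaller than some countable $\gamma$.

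We claim that a retained node with $\int g_\alpha\,d\beta<b$ has rank at least $\alpha$. This is trivial for $\alpha=0$, and it follows by monotonicity at limit ordinals. Suppose that $\int g_{\alpha+1}\,d\beta<b$. Since $g_{\alpha+1}=S(g_\alpha)$, the construction in (5), with the selectors from (F1), gives a block from $\beta$ to some $\beta'$ such that

$$E\sum_{t<\tau}\nu_t+2\int g_\alpha\,d\beta'<b .$$

Define $b'$ by equality in (11). As $w\le g_\alpha$, we have $b'>\int g_\alpha\,d\beta'$. So $(\beta',b')$ has rank at least $\alpha$, and $(\beta,b)$ has rank at least $\alpha+1$. This proves the claim.

Applying the claim to the roots gives $h\le g_\gamma\le\mu_\gamma$. ■

**Proof of Theorem 8.1:** We construct Borel functions $\phi_0\le\phi_1\le\dots\le v$, starting with $\phi_0(o)=v(o)$ and $\phi_0=-\infty$ elsewhere.

Let $\Pi_{xa}$ be the product of the transition measure at $(x,a)$ with Lebesgue measure on $\mathbb R$. Given $\phi_k$, say that a pair $(G,F)$ of universally measurable subsets of $\mathbf X\times\mathbb R$ has property $\Phi$ if, for every $(x,a)\in B$ with $\phi_k(x)>-\infty$, either $\Pi_{xa}(G)=\infty$ or

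$$\phi_k(x)+\Pi_{xa}(\{r<0\}\setminus F)\le j(x,a)+\Pi_{xa}(\{r>0\}\cap F). \tag{12}$$

We regard the pair as a single subset of two disjoint copies of $\mathbf X\times\mathbb R$.

Suppose that $G$ and $F$ are sections of coanalytic sets. Apply (F1) to indicators, on bounded intervals of $r$. It shows that $\Pi_{xa}(G)$, the right side of (12) and the negative of its left side are l.s.a. in the parameter and $(x,a)$. Failure of (12) means that some rational lies strictly between its two sides, in the opposite order. Hence failure of $\Phi$ is an analytic condition on the parameter, and (F3) applies.

By Lemma 8.1, the coanalytic sets

$$G=\{(y,r):0<r\le\mu^*(y)\},\qquad F=\{(y,r):r\le v(y)\}$$

have property $\Phi$. Let $G'\subset G$ and $F'\subset F$ be Borel sets with property $\Phi$. Put

$$h_k(y)=\operatorname{Leb}(G'_y),\qquad\phi_{k+1}(y)=\max\big(\phi_k(y),\operatorname{ess\,sup}F'_y\big),$$

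where the essential supremum of a null set is $-\infty$. These functions are Borel, with $h_k\le\mu^*$ and $\phi_{k+1}\le v$. Up to null sections, $F'$ lies below the graph of $\phi_{k+1}$. Therefore, at every pair of $B$ with $\phi_k(x)>-\infty$ and $Ph_k<\infty$, (12) gives

$$\phi_k(x)+P\phi_{k+1}^-(x,a)\le j(x,a)+P\phi_{k+1}^+(x,a). \tag{13}$$

Now let $\phi=\sup_k\phi_k$ and $h=\max(\phi^+/\kappa,\ \sup_kh_k)$. Then $h$ is Borel and $h\le\mu^*$. By Lemma 8.2 there is a tower whose top $\mu$ satisfies $\mu\ge h$. Thus $\phi\le\kappa\mu$.

At a pair of $B$ with $P\mu<\infty$, both $P\phi^+$ and every $Ph_k$ are finite. So (13) gives $\phi_k(x)\le j(x,a)+P\phi(x,a)$ for all $k$, and (6) follows. Hence $\phi$ is certified, and $\phi(o)=v(o)$. This is (E). ■
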